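# Gradient Coding Beyond Trees: A Converse for Acyclic Topologies of Bounded Fan-In

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tree Gradient Coding (TGC) limits every node to $n$ children and tolerates $s$ stragglers among them. Its computation load is optimal on a regular tree, but its total computation grows polynomially with the number of workers $N$. We ask how much of this redundancy can be removed by an arbitrary acyclic topology and an arbitrary code. We consider exact recovery with uncoded data placement, where every responsive node may lose any $s$ of its at most $n$ children and $n/2<s+1<n$. Let $t=\lceil n/(n-s-1)\rceil-1$ and $\tau=\max\{1,t-2\}$. Our main result is a converse for all such schemes. For fixed $n,s$ and depth $\log^{2t}N\le L\le N$, it shows that the redundancy is $\Omega((\log N/\log L)^{\tau})$. We achieve $O((\log N/\log L)^{t-1})$ with one gradient-sized message per link. The bounds match when $s+1\le 2n/3$, and differ by one factor $\log N/\log L$ otherwise. The converse also shows that polylogarithmic redundancy requires depth $(\log N)^{\tau+1-o(1)}$, and that logarithmic depth forces polynomial redundancy.**

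## I. Introduction

Distributed gradient descent has to cope with slow workers and with congestion at the nodes that collect results. Gradient Coding (GC) [1] addresses the first problem by assigning each data point to several workers. Tree Gradient Coding (TGC), due to Reisizadeh, Prakash, Pedarsani and Avestimehr [2], [3], addresses both. It places the workers on an $n$-ary tree and lets every parent proceed without any $s$ of its children.

The computation load of TGC is optimal for the regular tree [2], [3]. Later works study non-uniform loads [4], partial stragglers [5], and message lengths in a hierarchy of relays [6]. In all of them a worker has one parent. This restriction is expensive: on a regular tree with $L$ layers, the average data point is processed about $(s+1)^L$ times.

Limiting the number of incoming messages does not require a tree. If $n\ge 2(s+1)$, one can replace each worker of a binary tree by $s+1$ copies, each listening to all copies of both children. Zhao and Canny [7] use such replication in butterfly networks. Every data point is then processed only $s+1$ times. This fails when $n<2(s+1)$, a range that includes the running example $n=3$, $s=1$ of [2].

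Our main contribution is a converse for this range. It applies to every acyclic topology, every uncoded data placement and all encoding functions, with no limit on message length. It bounds both the redundancy and the depth from below, with an exponent that grows like $1/(1-\frac{s+1}{n})$. We also give schemes showing that this exponent is optimal when $s+1\le2n/3$, and within one of optimal otherwise.

The closest techniques come from threshold circuits. Cohen et al. [8] and Kozachinskiy and Podolskii [9] use the fact that several inputs can be traced through such a circuit along a common path. Our converse starts from this fact. Our schemes use the step, found in the hypotheses games of [9], of omitting one of $t+1$ disjoint parts. The difficulty specific to TGC is that intermediate nodes compute gradients of their own, so a trace may end at any layer. The main new step is to find a data point at which a large family of traces cannot end.

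**Notation.** Logarithms are to base 2 unless indicated otherwise. Constants in $O$, $\Omega$ and $\Theta$ may depend on $n$ and $s$.

## II. Background

Let $\mathcal D$ be a data set of $d$ points. In one iteration, each point $x$ has a gradient $\mathbf g_x\in\mathbb R^p$, which we treat as an arbitrary vector. For $\mathcal P\subseteq\mathcal D$ write $\mathbf g_{\mathcal P}=\sum_{x\in\mathcal P}\mathbf g_x$. The master holds no data and must recover $\mathbf g_{\mathcal D}$ exactly.

Worker $v$ *holds* a subset $D_v\subseteq\mathcal D$ and can compute the gradients of these points. The *computation load* is $r=\max_v|D_v|/d$. With a budget of $N$ workers, we call $\rho=Nr$ the *redundancy*.

The $(n,L)$-regular tree has $N=n+\cdots+n^L$ workers. When any $s$ children of any parent may straggle, its minimum load is [2], [3]
$$r_{\mathsf{TGC}}=\Big[\sum_{l=1}^{L}\Big(\frac n{s+1}\Big)^l\Big]^{-1}.$$
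For fixed $n$ and $s\le n-2$, the redundancy is therefore
$$Nr_{\mathsf{TGC}}=\Theta\big(N^{\log_n(s+1)}\big).\tag{1}$$

## III. Motivating Example and Main Result

We first illustrate what several parents per worker can offer.

**Example 1** ($n=3$, $s=1$)**.** Split the data into $k$ batches, where $k$ is a power of two. To reach load $1/k$, TGC needs about $k^{2.71}$ workers.

Instead, let $\mathcal A$ and $\mathcal B$ be the two halves of the batches. For each dyadic interval $\mathcal I\subseteq\mathcal B$, create three copies of a worker that delivers $(\mathbf g_{\mathcal A},\mathbf g_{\mathcal I})$. If $\mathcal I$ is a single batch, the worker computes $\mathbf g_{\mathcal I}$ itself and receives $\mathbf g_{\mathcal A}$. Otherwise $\mathcal I$ has halves $\mathcal I_1,\mathcal I_2$, and the worker listens to three children that deliver
$$(\mathbf g_{\mathcal A},\mathbf g_{\mathcal I_1}),\qquad(\mathbf g_{\mathcal A},\mathbf g_{\mathcal I_2}),\qquad(\mathbf g_{\mathcal I_1},\mathbf g_{\mathcal I_2}).$$
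Any two of these suffice. Applying the same construction inside $\mathcal A$ and $\mathcal B$ supplies $\mathbf g_{\mathcal A}$ and the third message. In total we use $O(k\log k)$ workers and $O(\log^2k)$ layers.

To determine how far such savings can go, we use the following model. A *topology* is a directed acyclic graph on the master and the workers, with messages passing from children to parents. Every node has at most $n$ children and any number of parents, and every worker has a path to the master. The *depth* is the number of links on a longest path. A node's messages are arbitrary functions of its own gradients and the messages it receives.

**Definition 1.** A set $F$ of workers is *admissible* if every node outside $F$, including the master, has at most $s$ children in $F$. A scheme is *resilient* if the master recovers $\mathbf g_{\mathcal D}$ whenever the workers that send nothing form an admissible set.

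Thus a worker with more than $s$ straggling children is itself a straggler. On a regular tree this is the resiliency of [2], since nothing below a straggler can reach the master.

**The topology design problem.** Find the infimum $\rho^*(N,L)$ of $Nr$ over resilient schemes with at most $N$ workers and depth at most $L$. Such a topology has fewer than $2n^L$ workers, so we always assume $2\le N\le 2n^L$. For achievability, $d$ and $p$ are assumed to be suitably divisible. The converse holds for all $d$ and $p$.

From now on $n/2<s+1<n$. Define
$$t=\Big\lceil\frac{n}{n-s-1}\Big\rceil-1,\qquad\tau=\max\{1,t-2\}.$$
Then $t\ge2$ and
$$t(n-s-1)<n\le(t+1)(n-s-1).\tag{2}$$

Our main result is the following.

**Theorem 1.** *There is a constant $c>0$, depending only on $t$, such that every resilient scheme with at most $N$ workers, depth at most $L$ and redundancy $\rho=Nr$ satisfies*
$$\min\Big\{\rho,\ \frac{L}{\log_nN}\Big\}\ \ge\ c\left(\frac{\log N}{\log(n\rho L)}\right)^{\tau}.\tag{3}$$

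The next theorem shows that neither bound in (3) holds with an exponent above $t-1$.

**Theorem 2.** *Fix $n$ and $s$. There is a constant $C$ such that, for all sufficiently large $N$:*

*(a) If $\log^{2t}N\le L\le N$, then $\rho^*(N,L)\le C(\log N/\log L)^{t-1}$.*

*(b) If $L\ge C\log N$, then $\rho^*(N,L)\le C\log^tN\cdot2^{C(\log^tN/L)^{1/(t-1)}}$.*

*In both cases each link carries at most $p$ real numbers.*

**Corollary 1.** *Fix $n$ and $s$, and let $N\to\infty$.*

*(i) For $\log^{2t}N\le L\le N$,*
$$\Omega\Big(\Big(\frac{\log N}{\log L}\Big)^{\tau}\Big)\le\rho^*(N,L)\le O\Big(\Big(\frac{\log N}{\log L}\Big)^{t-1}\Big).$$

*(ii) For $L=\lceil\lambda\log N\rceil$ with $\lambda$ a sufficiently large constant,*
$$N^{\Omega(\lambda^{-1/\tau})}\le\rho^*(N,L)\le N^{O(\lambda^{-1/(t-1)})}.$$

*(iii) For fixed $A>t$, the least depth $L^*$ with $\rho^*(N,L^*)\le\log^AN$ satisfies*
$$\Omega\Big(\frac{\log^{\tau+1}N}{(\log\log N)^{\tau}}\Big)\le L^*\le O\Big(\frac{\log^{t}N}{(\log\log N)^{t-1}}\Big),$$
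*with constants that also depend on $A$.*

**Remark 1.** If $s+1\le2n/3$, then $t=2$ and the two sides agree in all three parts. For $n=3$ and $s=1$, TGC has redundancy about $N^{0.37}$. The optimum is $N^{\Theta(1/\lambda)}$ at depth $\lambda\log N$, and $\Theta(\log N/\log\log N)$ at depth $\log^4N$.

**Remark 2.** For $s+1\le n/2$, replication gives constant redundancy at depth $O(\log N)$. For $s+1>n/2$, Theorem 1 shows that constant redundancy requires depth $N^{\Omega(1)}$.

**Remark 3.** The exponent $\tau$ is unbounded as $(s+1)/n\to1$. Hence, at polylogarithmic depth, no single power of $\log N$ bounds the redundancy for all resiliencies.

Theorem 2 follows from Lemma 1, and Theorem 1 from Lemmas 2–4, in the next section.

## IV. Achievability and Converse

### A. Achievability

We generalize Example 1. To keep messages short we also split the coordinates, as is done in [10].

**Task allocation.** Divide the data into $k\ge2$ equal batches and the coordinates into $t$ equal slices. Take an auxiliary binary tree containing $t$ disjoint subtrees, rooted at $P^1,\dots,P^t$, with $k$ leaves each. Identify the leaves of each subtree with the batches.

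A *piece* is a vertex of one of these subtrees. The *value* of a piece in the $i$-th subtree is the $i$-th slice of the gradient sum over the batches below it. A *state* is a nonempty set of at most $t$ pieces with disjoint sets of leaves.

A *rule* selects an *active* piece $P$ in every state $\Sigma$. This determines the successors of $\Sigma$:

1) If $P$ is a leaf, the successor is $\Sigma\setminus\{P\}$, unless this set is empty.
2) Otherwise, obtain $\Sigma^+$ by replacing $P$ with its two children. If $|\Sigma^+|\le t$, the successor is $\Sigma^+$.
3) If $|\Sigma^+|=t+1$, the successors are the $t$-element subsets of $\Sigma^+$.

The total size of the subtrees below the pieces decreases at each step, so there are no cycles. Assign $\Sigma_0=\{P^1,\dots,P^t\}$ to the master. Assign every other state reachable from $\Sigma_0$ to $n$ workers. A worker holds a batch only if that batch is its active piece.

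**Gradient aggregation.** Each worker sends the values of the pieces in its state. In cases 1 and 2, a node's children are the $n$ workers of the successor, if there is one. In case 3, choose $n$ children with at most $n-s-1$ from each successor, which is possible by (2). Discard workers with no path to the master.

**Lemma 1** (Achievability)**.** *Suppose that $Z$ states are reachable and that every chain of successors from $\Sigma_0$ has at most $L$ steps. Then the scheme is resilient, has load $1/k$, at most $nZ$ workers and depth at most $L$, and sends at most $p$ numbers per link.*

*Proof.* We show by induction that every non-straggler obtains the values of its state. In cases 1 and 2, one responding child suffices. In case 3, any $n-s$ children represent at least two successors, whose union is $\Sigma^+$. The value of an internal piece is the sum of the values of its children. Finally, a message consists of at most $t$ values of length $p/t$. ∎

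We bound chains with the following observation. Consider a sequence of multisets, each with at most $t$ numbers from $\{0,\dots,H\}$. Suppose each step deletes a largest element, possibly deletes others, and inserts only numbers larger than that largest element. Then
$$\text{the sequence has at most }(H+2)^t\text{ terms.}\tag{4}$$
To see this, sort each multiset increasingly and pad it to length $t$ with $H+1$. If a multiset has $z$ elements, the next step does not decrease the first $z-1$ entries and increases the $z$-th. The vectors thus increase lexicographically.

*Proof of Theorem 2(a).* We use binomial trees, as in the transforms of Bentley and Saxe [11]. Let $T(i,j)$ be a leaf if $ij=0$. Otherwise let it have left subtree $T(i-1,j)$ and right subtree $T(i,j-1)$. It has $\binom{i+j}{j}$ leaves, height at most $i+j$, and at most $j$ right edges on each path from the root. Set
$$i=\Big\lfloor \frac{L^{1/t}}3\Big\rfloor,\qquad j=\Big\lceil\frac{3t\log N}{\log L}\Big\rceil,\qquad k=\Big\lfloor\frac{N}{2nt(j+t)^{t-1}}\Big\rfloor.$$
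For large $N$ we have $j\le\log N\le L^{1/(2t)}$. Hence $\binom{i+j}{j}\ge(i/j)^j\ge L^{j/(3t)}\ge N$.

Prune $T(i,j)$ to $k$ leaves by deleting pairs of sibling leaves, and take $t$ copies. Attach $P^1,\dots,P^{t-1}$ as left children along a path of right edges ending at $P^t$. The rule activates the rightmost piece.

In every reachable state, if $P$ lies to the left of $P'$, then $P$ is the left sibling of $P'$ or of an ancestor of $P'$. Indeed, this holds in $\Sigma_0$, and it survives both splitting the rightmost piece and deleting pieces. Each active piece therefore occurs in at most $(j+t)^{t-1}$ states, so $nZ\le 2ntk(j+t)^{t-1}\le N$.

The same property shows that the active piece is a deepest one. Applying (4) to the depths bounds each chain by $(i+j+t+2)^t\le L$. Lemma 1 gives redundancy $N/k=O(j^{t-1})$. ∎

*Proof of Theorem 2(b).* Let
$$\beta=\max\Big\{t,\ \Big\lceil(t2^t\log^tN/L)^{1/(t-1)}\Big\rceil\Big\},$$
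and let $h$ be the largest integer with $n2^{h\beta}(2^{\beta+1}\log N)^t\le N$. For large $C$ and $N$ we have $\beta\le\log N/(2t+4)$, so $h\ge2$. Also $h\beta\le\log N$.

Use the complete binary tree of height $h\beta$, with $P^1,\dots,P^t$ at depth $\beta$. Thus $k=2^{(h-1)\beta}$. Call a vertex *aligned* if its depth is divisible by $\beta$, and call a state aligned if all its pieces are. The rule activates a shallowest unaligned piece if there is one, and a deepest piece otherwise.

The *anchor* of a piece is its nearest aligned proper ancestor. The anchors of a reachable state lie on one path from the root. This holds initially, and splitting an unaligned piece creates no new anchor. Splitting a deepest piece $P$ of an aligned state creates the anchor $P$, and all old anchors are ancestors of $P$. There are $2^{h\beta}$ root-to-leaf paths, each anchoring at most $h2^{\beta+1}$ pieces. So $nZ\le n2^{h\beta}(h2^{\beta+1})^t\le N$.

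Between consecutive aligned states, at most $t$ pieces are split at each of at most $\beta$ depths. Observation (4) applies to the aligned states of a chain, with depths divided by $\beta$. The number of steps is therefore at most
$$t\beta(h+2)^t\le t2^t\log^tN/\beta^{t-1}\le L.$$
By the maximality of $h$, the redundancy is $N/k\le n2^{2\beta}(2^{\beta+1}\log N)^t$, which gives the claim. ∎

### B. Converse

We first extract a condition that does not involve the encoding functions. Working upwards through the topology, define
$$S_v=D_v\cup\{x:\ x\in S_u\text{ for at least }s+1\text{ children }u\text{ of }v\}.$$

**Lemma 2.** *In a resilient scheme, $S_{\mathrm{master}}=\mathcal D$. Moreover, every nonempty $T\subseteq S_v\setminus D_v$ with $|T|\le t$ is contained in $S_u$ for some child $u$ of $v$.*

*Proof.* If $x\notin S_{\mathrm{master}}$, then $\{v:x\in S_v\}$ is admissible and includes every holder of $x$. When this set straggles, the master's output does not depend on $\mathbf g_x$. This contradicts resilience.

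Next, let $v$ have $n'\le n$ children. Each point of $T$ is missing from at most $n'-s-1$ of their sets. By (2), $(t-1)n'\le(t-1)n<t(s+1)$, that is, $t(n'-s-1)<n'$. So some child misses no point of $T$. ∎

We shall use induction on $t$, in the following abstract setting. Fix a real number $B\ge\max\{2^{10},n\}$ and an integer $\Delta\ge1$.

**Definition 2.** A *$t$-system* consists of a nonempty finite set $X$ of items and a finite set $V$ of nodes. Each node $v$ has an integer *height* in $[1,B]$, at most $n$ children, all of smaller height, and sets $D_v\subseteq S_v\subseteq X$. We require:

- (S1) $|D_v|\le1$ for all $v$, each item lies in at most $B$ sets $D_v$, and $1+\log|X|\le B$.
- (S2) Every nonempty $T\subseteq S_v\setminus D_v$ with $|T|\le t$ lies in $S_u$ for some child $u$ of $v$.

The system is *$m$-packed* if $X$ can be partitioned into *blocks*, each of size at least $m$ and each contained in some $S_v$.

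We say that $v$ *holds* the items of $D_v$ and *contains* those of $S_v$. A node is *below $q$* if its height is less than $q$. Restricting all sets to a nonempty subset of $X$, or keeping only the nodes below $q$, yields another $t$-system.

A set $T$ *stops* at $w$ if $T\subseteq S_w$ and $T\cap D_w\neq\emptyset$. Two facts will be used repeatedly.

- (F1) Every nonempty $T\subseteq S_v$ with $|T|\le t$ stops at $v$ or at a descendant of $v$. This follows by iterating (S2).
- (F2) For $U\subseteq X$, at most $B\sigma|U|$ pairs in $U$ stop at nodes with $|S_w|\le\sigma$. To count them, choose the held item, then its holder, then the other item.

Divide the heights into *epochs* $\{1,\dots,\Delta\},\{\Delta+1,\dots,2\Delta\},\dots$. An item is *held in* an epoch if one of its holders has its height there. An item held in many epochs forces both many holders and a large depth.

In Lemmas 3 and 4, $t\ge2$ is arbitrary, and
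$$\tau=\max\{1,t-2\},\qquad\varepsilon=400^{-t},\qquad\gamma=20\varepsilon.$$

**Lemma 3** (Converse)**.** *If a $t$-system is $m$-packed and $\max\{B,n^\Delta,|V|/|X|\}\le m^\varepsilon$, then some item is held in at least $(\varepsilon\log m/\log B)^\tau$ epochs.*

The proof repeatedly cuts off the top of the system. The next lemma says that if each item loses few epochs in a cut, the blocks shrink only by a power of $B$.

**Lemma 4.** *If $t\ge4$, assume Lemma 3 for $t-1$. Consider an $m$-packed $t$-system with $\max\{B,n^\Delta,|V|/|X|\}\le m^\gamma$, and let $q$ be the first height of an epoch. Suppose that either*

*(a) $t\le3$ and no item is held at height $q+\Delta$ or more, or*

*(b) $t\ge4$ and each item is held in fewer than $(100\varepsilon\log m/\log B)^{\tau-1}$ epochs from height $q$ on.*

*Then there is $X'\subseteq X$ with $|X'|\ge|X|/B^2$ such that the restriction to $X'$ and to the nodes below $q$ is $(m/B^5)$-packed.*

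*Proof.* The numerical estimates below use $2^{10}\le B\le m^\gamma$ and $\gamma\le1/8000$.

**Step 1: Equalizing the blocks.** Repeatedly choose a node containing the most remaining items, and remove those items as a new block. While more than half of $X$ remains, some original block retains more than half of its items. Hence new blocks of size greater than $m/2$ cover at least half of $X$.

Group these blocks by the integer part of the logarithm of their size. By (S1) there are at most $B$ groups. So for some $M>m/4$, one group consists of blocks with sizes in $[M,2M)$ whose union $X_1$ has at least $|X|/(2B)$ items. When the first of these blocks was chosen, all of $X_1$ remained. Thus $|S_v\cap X_1|<2M$ for every $v$.

Now start from $X_1$. As long as a node below $q$ contains at least $M/B^4$ remaining items, remove them. If at least half of $X_1$ is removed, the removed items form the required $X'$.

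Suppose instead that $K>|X_1|/2$ items remain. We will derive a contradiction. Restrict the system and the blocks of $X_1$ to these items. Then
$$|S_v|<2M\ \text{ for all }v,\qquad|S_v|<M/B^4\ \text{ for }v\text{ below }q,\qquad|V|\le4Bm^\gamma K\le m^{3\gamma}K.\tag{5}$$
There are at most $2K/M$ blocks. By convexity, the number of pairs lying within a block is at least
$$K(M/4-1/2)\ge KM/5.\tag{6}$$

**Step 2: Case (a).** Let $v$ hold an item, so that $v$ is below $q+\Delta$. Among $v$ and its descendants, at most $n^\Delta$ nodes have height $q$ or more. Delete the items they hold from $S_v$, and call the remainder $U$.

By (F1), every pair in $U$ stops below $q$. By (F2) and (5), $\binom{|U|}2\le|U|M/B^3$. Therefore
$$|S_v|\le2M/B^3+1+n^\Delta\le M/B^2.$$
This holds for every node that holds an item. By (F1) and (F2), at most $KM/B$ pairs are contained in some node, contradicting (6).

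The remaining steps treat case (b). We will fix one item and construct a $(t-1)$-system on some of its partners.

**Step 3: Selecting a height.** Let $G$ be the graph whose edges are the pairs that lie within a block but in no node below $q$. We identify graphs with their edge sets. By (F1), (F2), (5) and (6),
$$|G|\ge KM/5-KM/B^3\ge KM/6.$$

Put $\theta=\lceil M^{1/3}\rceil$ and process the nodes in order of increasing height. As long as the current node contains a matching of $\theta$ remaining edges, remove that matching and assign it to the node.

Each block is contained in a node. So at the end, the remaining edges of each block have no matching of size $\theta$, and hence have a vertex cover of size less than $2\theta$. Thus at most $2\theta K\le KM/12$ edges remain. Consequently there is a height $\ell$ such that the matchings assigned at height $\ell$ have a union $G_1$ with
$$|G_1|\ge KM/(12B).\tag{7}$$

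All of $G_1$ was still present after the nodes below $\ell$ were processed. So for each $v$ below $\ell$, the edges of $G_1$ inside $S_v$ have a vertex cover $C_v\subseteq S_v$ with $|C_v|<2\theta$. Fix these covers, and set
$$E_v=D_v\cup C_v\cup\bigcup_{u\text{ child of }v}C_u.$$
Call an edge of $G_1$ *bad* if both its endpoints lie in $E_v$ for some $v$ below $\ell$. Since $|E_v|\le3B\theta$, the number of bad edges is at most
$$9B^2\theta^2|V|\le36m^{5\gamma}M^{2/3}K\le KM/(96B).\tag{8}$$

**Step 4: Many edges lie in many nodes.** Call an edge of $G_1$ *heavy* if at least $\theta/8$ nodes below $\ell$ contain it. We show that at least a quarter of $G_1$ is heavy.

Let $Q$ be a matching assigned to a node $v$ of height $\ell$. For distinct $e,f\in Q$, the set $e\cup f$ has $4\le t$ items. By (F1) it stops at a node $w$ that is $v$ or a descendant of $v$. Fix such a $w$, and write $e\to f$ if the item held by $w$ belongs to $f$. This defines a tournament on $Q$.

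For fixed $e$, different out-neighbours $f$ give different nodes $w$, because $|D_w|\le1$ and $Q$ is a matching. All these nodes contain $e$, and all except possibly $v$ are below $\ell$. As $\theta/4-1\ge\theta/8$, every edge of out-degree at least $\theta/4$ is heavy.

If $z$ edges of $Q$ have smaller out-degree, then $\binom z2\le z\theta/4$. Hence $z\le\theta/2+1\le3\theta/4$, as required.

Let $G_2$ consist of the heavy edges that are not bad. By (7) and (8),
$$|G_2|\ge KM/(96B).\tag{9}$$

**Step 5: Fixing one item.** If a node $w$ below $\ell$ contains an edge of $G_2$, then $C_w$ includes one of its endpoints. We may therefore name the endpoints of each edge of $G_2$ as $(a,b)$ so that $b\in C_w$ for at least $\theta/16$ of the nodes $w$ below $\ell$ that contain the edge.

For an item $a$, let $Y_a$ be the set of items $b$ for which $(a,b)$ is such an oriented edge. Let $V_a$ be the set of nodes below $\ell$ that contain $a$. For $v\in V_a$ define
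$$S^a_v=C_v\cap Y_a,\qquad D^a_v=D_v\cap S^a_v.$$
Keep the heights, and keep those children that lie in $V_a$.

We claim that this is a $(t-1)$-system whenever $Y_a\ne\emptyset$. Property (S1) is inherited. For (S2), let $T\subseteq S^a_v\setminus D^a_v$ be nonempty with $|T|\le t-1$.

Any $b\in T$ lies in $C_v\subseteq E_v$, and $\{a,b\}$ is not bad. Hence $a\notin E_v$, and in particular $a\notin D_v$. So (S2) for the $t$-system gives a child $u$ that contains $T\cup\{a\}$, and $u\in V_a$.

For every $b\in T$, the cover $C_u$ meets the edge $\{a,b\}$. It does not include $a$, since $C_u\subseteq E_v$. Therefore $T\subseteq C_u\cap Y_a=S^a_u$, which proves the claim.

**Step 6: Applying the induction hypothesis.** By (5) and (9),
$$\sum_a|V_a|\le2m^{3\gamma}KM,\qquad\sum_a|Y_a|=|G_2|\ge\frac{KM}{96B}.$$
Hence some $a$ has $Y_a\neq\emptyset$ and
$$|V_a|\le192Bm^{3\gamma}|Y_a|\le\tfrac12m^{5\gamma}|Y_a|.$$

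Every $b\in Y_a$ lies in at least $\theta/16$ sets $S^a_v$. By averaging, any subset comprising at least half of $Y_a$ has at least $\theta/(16m^{5\gamma})\ge m^{1/4}$ items in a single $S^a_v$. Removing such groups greedily gives $Y\subseteq Y_a$, with $|Y|\ge|Y_a|/2$, on which the $(t-1)$-system is $m^{1/4}$-packed. Moreover,
$$\max\{B,n^\Delta,|V_a|/|Y|\}\le m^{5\gamma}=(m^{1/4})^{400\varepsilon}.$$

For $t-1$, the parameters of Lemma 3 are $400\varepsilon$ and $\tau-1$. So some $b\in Y$ is held in at least $(100\varepsilon\log m/\log B)^{\tau-1}$ epochs of the new system. Each of its holders there also holds $b$ in the original system. Each contains the edge $\{a,b\}\in G$, and so has height at least $q$. This contradicts (b). ∎

*Proof of Lemma 3.* We use induction on $t$, so Lemma 4 is available. Put
$$y=\varepsilon\log m/\log B\ge1,\qquad R=\lceil y^{\tau-1}\rceil,\qquad J=\lceil y\rceil\le2y.$$
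Suppose every item is held in fewer than $y^\tau\le JR$ epochs. For $j=0,\dots,J$ we construct a restriction of the system such that:

- it is $(m/B^{6j})$-packed and has at least $|X|/B^{4j}$ items;
- each of its items is held in at most $(J-j)R$ epochs.

By (F1), every item of a packed system has a holder. So the case $j=J$ is a contradiction.

The given system serves for $j=0$. Suppose system $j<J$ has been constructed. For each item $x$, take the $R$-th highest epoch in which it is held, or the lowest one if there are fewer than $R$. Let $q(x)$ be the first height of that epoch.

The function $q(x)$ takes at most $B$ values. In each block, keep only the items with a most frequent value. Then choose the value $q$ shared by the most surviving items, and keep only its blocks. The result has at least $|X|/B^{4j+2}$ items and is $m'$-packed, where $m'=m/B^{6j+1}$.

Since $B^J\le m^{2\varepsilon}$, we have $m'\ge m^{1-12\varepsilon}\ge\sqrt m$. The ratio of nodes to items, as well as $B$ and $n^\Delta$, is at most $m^{9\varepsilon}\le(m')^\gamma$.

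If $t\le3$, then $R=1$, so the epoch starting at $q$ is the highest epoch of every item. This is condition (a) of Lemma 4. If $t\ge4$, each item is held in at most $R$ epochs from $q$ on, and
$$R\le2y^{\tau-1}<(50y)^{\tau-1}\le(100\varepsilon\log m'/\log B)^{\tau-1}.$$
This is condition (b).

In either case Lemma 4 gives system $j+1$: removing the nodes of height $q$ or more costs each item either $R$ of its epochs or all of them. ∎

*Proof of Theorem 1.* Every data point has a holder, so $\rho\ge1$. The average number of holders is at most $\rho$, so at least $d/2$ points have at most $2\rho$ holders. Among these, choose a maximal set $X$ such that no worker holds two of its points.

Each point of $X$ shares a holder with at most $2\rho rd$ points, counting itself. By maximality, $2\rho rd\,|X|\ge d/2$. Distinct points of $X$ have distinct holders, so
$$N/(4\rho^2)\le|X|\le N.$$

Restrict the sets $D_v$ and $S_v$ to $X$. Let the height of a node be the number of nodes on a longest path ending there, which is at most $L+1$. Set $B=2^{10}n\rho L$. By Lemma 2 and $N\le2n^L$, we obtain a $t$-system. It is $m$-packed for $m=|X|$, because the master contains $X$. Also $m\ge N/B^2$ and $|V|/|X|\le8\rho^2\le B^2$. Note that $\log B\le11\log(n\rho L)$.

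If $B>N^{\varepsilon/4}$, then $\log N/\log(n\rho L)\le44/\varepsilon$. In this case (3) holds for a small $c$, since $\rho\ge1$ and $L\ge\frac12\log_nN$.

Otherwise $m\ge\sqrt N$ and $B^2\le m^\varepsilon$. Choose $\Delta=\lfloor\frac\varepsilon2\log_nN\rfloor$. Then $n^\Delta\le m^\varepsilon$, and $n\le B$ gives $\Delta\ge\frac\varepsilon4\log_nN\ge1$. By Lemma 3, some item is held in
$$\omega\ge\Big(\frac{\varepsilon\log N}{2\log B}\Big)^\tau\ge2$$
epochs. It has at most $2\rho$ holders, so $\rho\ge\omega/2$. The heights are at most $L+1$, so $L\ge(\omega-1)\Delta\ge\frac{\varepsilon\omega}8\log_nN$. These two inequalities give (3). ∎

*Proof of Corollary 1.* The upper bound in (i) is Theorem 2(a). Those in (ii) and (iii) follow by substituting the depth into Theorem 2(b).

For the lower bound in (i), the upper bound lets us assume $\rho\le L$. Then $\log(n\rho L)=O(\log L)$, and we use the bound on $\rho$ in (3).

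For (ii), the bound on $L$ in (3) gives $\log(n\rho L)=\Omega(\lambda^{-1/\tau}\log N)$, while $\log(nL)=o(\log N)$.

For (iii), both $\rho$ and $L^*$ are polylogarithmic. Hence $\log(n\rho L^*)=O(\log\log N)$, and the bound on $L$ in (3) applies. ∎

## V. The Remaining Gap

For $t\ge3$, we have not determined where the optimal exponent in (3) lies between $t-2$ and $t-1$. The loss comes from Step 4 of Lemma 4, which traces two disjoint pairs and so needs four items. When $t=3$, this argument cannot rule out that $G_1$ is covered by large induced matchings, with each edge in only a few nodes. Nearly complete graphs that decompose into large induced matchings exist [12], but we do not know whether they lead to better aggregation schemes.
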